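\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\MEB}{\mathrm{MEB}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Relaxation Bound for MEB Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byzantine-tolerant federated learning needs aggregation rules whose output
stays near the honest updates. Cambus, Melnyk, Milentijevi\'c and Schmid
measure this by the factor $c$ by which the minimum enclosing ball (MEB) of
the honest updates must be enlarged to contain the output. Their main theorem
bounds the optimal $c$, under an honest majority, by an explicit constant
below $\sqrt2$. We prove this theorem, with the same constant, from first
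principles. The argument consists of one vanishing gradient, the law of
cosines and the Cauchy--Schwarz inequality. It uses none of the theorems
behind the earlier proofs: Soddy--Gosset, Helly, Carath\'eodory and
hyperplane separation. Its first two steps also lead to the bound
$c\le\sqrt{1+t/n}<\sqrt{3/2}$ in every dimension, for $n$ clients of which at
most $t<n/2$ are Byzantine.
\end{abstract}

\section{Introduction}

In federated learning, a server combines vectors in $\R^d$ sent by $n$
clients. Up to $t$ of the clients may be Byzantine, and the server does not
know which. A \emph{validity condition} describes a region, determined by the
honest vectors alone, from which these clients must not be able to push the
output.

The convex hull of the honest vectors can serve as this region only when $n$
is large compared to $dt$~\cite{MHVG}. Cambus, Melnyk, Milentijevi\'c and
Schmid~\cite{CMMS} therefore proposed $c$-MEB validity, where the region is
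the smallest ball around the honest vectors with its radius multiplied by
$c$. Their main theorem states that, for $n>2t$, one can achieve
\begin{equation}\label{eq:bound}
  c\le 1+\frac{k-1}{k+1+\sqrt{2(k+1)k}}<\sqrt2,
  \qquad k=\min\Big\{d,\binom{n}{n-t}-1\Big\}.
\end{equation}

This note gives a short proof of~\eqref{eq:bound}. Earlier arguments minimize
a maximum over the balls that could be the honest one, and they isolate at
most $k+1$ critical balls. Both steps draw on convexity theory. We minimize a
differentiable sum instead, and we average over all the balls that the
minimizer misses, however many there are.

\medskip
\noindent\textbf{Our contributions:}
\begin{enumerate}
\item \textbf{An elementary proof.} Section~\ref{sec:main}
proves~\eqref{eq:bound} for all $d$ and all $n>2t$, without relying on any
cited result. Balls of radius zero and degenerate positions of the centers
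need no separate treatment.
\item \textbf{A smaller factor in high dimensions.} As a by-product,
Section~\ref{sec:better} shows that $c\le\sqrt{1+t/n}$. This
improves~\eqref{eq:bound} for every $k\ge3$, the range in which
\cite{CMMS} expected an improvement. The proof of~\eqref{eq:bound} does not
depend on it.
\item \textbf{A comparison of the proofs.} Section~\ref{sec:relations}
identifies which steps of the earlier proofs are removed.
\end{enumerate}

\section{Background and Related Work}

\noindent\textbf{MEB validity.}
The proof of~\eqref{eq:bound} in~\cite{CMMS} uses Helly's theorem and the
Soddy--Gosset formula for mutually tangent spheres. Milentijevi\'c and
Schmid~\cite{MS} later showed that if every $\beta$ balls of a finite family
meet, then all of them meet after scaling the radii by
$\sqrt{\beta/(\beta-1)}$. For $n>2t$ this gives the factor $\sqrt2$, but not
the finer constant in~\eqref{eq:bound}. We adopt their device of considering
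all sets of \emph{at least} $n-t$ clients, which covers executions with fewer
than $t$ faults.

\smallskip
\noindent\textbf{Pairwise intersecting balls.}
The constant in~\eqref{eq:bound} equals $\sqrt{2k/(k+1)}$, and the geometric
statement behind it, Lemma~\ref{lem:balls} below, is known. For equal radii
it is Jung's theorem~\cite{Jung}. For arbitrary radii, the best factor is the
\emph{expansion constant} studied by Gr\"unbaum~\cite{G59,G60}. The closest
earlier work, and the simplest complete proof known to us, is the weighted
Vietoris--Rips lemma of Bell, Lawson, Martin, Rudzinski and
Smyth~\cite[Theorem~3.2]{BLMRS}. It rests on the separation theorem and
Carath\'eodory's theorem. Our contribution to the lemma is its proof only.

\smallskip
\noindent\textbf{Origin of the ingredients.}
Each of our three steps uses a classical idea. Obtaining multipliers from a
quadratic penalty is standard in optimization; see McShane~\cite{McShane}.
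The angle estimate in Step~2 amounts to the Dunkl--Williams inequality for
inner product spaces~\cite{DW}. The second moment estimate in Step~3 is the
Welch bound~\cite{Welch}, and testing inner products against a polynomial is
the method of Delsarte, Goethals and Seidel~\cite{DGS}. What we need from
each takes one line, and we derive it in place.

\section{Model}

We use the client-server model of~\cite{CMMS}. The server receives one vector
$v_j\in\R^d$ from each node $j\in[n]$ and outputs a vector $y\in\R^d$. An
unknown set $H\subseteq[n]$ with $|H|\ge n-t$ is honest, and the remaining
vectors are arbitrary. All norms are Euclidean.

\begin{definition}[Candidate balls]
A \emph{candidate} is a set $T\subseteq[n]$ with $|T|\ge n-t$. We write
$\MEB(T)$ for the smallest closed ball containing $\{v_j:j\in T\}$, and $c_T$
and $r_T$ for its center and radius.
\end{definition}

\begin{definition}[$c$-MEB validity~\cite{CMMS}]
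An aggregation rule satisfies $c$-MEB validity if its output obeys
$\|y-c_H\|\le c\,r_H$ in every execution.
\end{definition}

Since $H$ is a candidate, it suffices to find, for any received vectors, a
point $y$ with $\|y-c_T\|\le c\,r_T$ for all candidates $T$.

\section{Upper bound for $c$-MEB validity}\label{sec:main}

In this section, we first show that pairwise intersecting balls have a common
point once they are enlarged. We then apply this to the candidate balls.

\begin{lemma}\label{lem:balls}
Let $k\ge1$ and $\gamma=\sqrt{2k/(k+1)}$. Let $c_1,\dots,c_N\in\R^k$ and
$r_1,\dots,r_N\ge0$ satisfy $\|c_i-c_j\|\le r_i+r_j$ for all $i,j$. Then some
$y\in\R^k$ satisfies $\|y-c_i\|\le\gamma r_i$ for all $i$.
\end{lemma}

\begin{proof}
The function
\[
  F(y)=\sum_{i=1}^N\max\big\{0,\ \|y-c_i\|^2-\gamma^2r_i^2\big\}^2
\]
is differentiable, because $s\mapsto\max\{0,s\}^2$ is, and it tends to
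infinity with $\|y\|$. It therefore has a minimizer, which we take as the
origin. Suppose that $V=\{i:\|c_i\|>\gamma r_i\}$ is not empty. For $i\in V$,
write $c_i=a_iu_i$ with $a_i=\|c_i\|>0$ and $\|u_i\|=1$.

\smallskip
\emph{Step 1: the directions balance.} We have
$0=\nabla F(0)=-4\sum_{i\in V}(a_i^2-\gamma^2r_i^2)\,a_iu_i$. Normalizing the
coefficients gives weights $p_i>0$ of sum $1$ with
\begin{equation}\label{eq:balance}
  \sum_{i\in V}p_iu_i=0 .
\end{equation}

\emph{Step 2: no angle is wide.} Let $i,j\in V$ and
$x=\langle u_i,u_j\rangle\in[-1,1]$. By the law of cosines,
\[
  \frac{(a_i+a_j)^2}{\gamma^2}>(r_i+r_j)^2\ge\|c_i-c_j\|^2
  =\frac{1-x}{2}(a_i+a_j)^2+\frac{1+x}{2}(a_i-a_j)^2 .
\]
Dropping the last term, which is nonnegative, we obtain
\begin{equation}\label{eq:angle}
  \langle u_i,u_j\rangle>1-\frac{2}{\gamma^2}.
\end{equation}

\emph{Step 3: averaging.} Draw $U$ and $U'$ independently, each equal to
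$u_i$ with probability $p_i$, and let $X=\langle U,U'\rangle$. Then $\E X=0$
by~\eqref{eq:balance}, and $-1/k<X\le1$ by~\eqref{eq:angle}. Thus
$(1-X)(1+kX)$ is never negative, and it is positive whenever $X\ne1$, which
has positive probability. Hence
\[
  0<\E\big[(1-X)(1+kX)\big]=1-k\,\E[X^2].
\]
But expanding in the $k$ coordinates of $U$ and applying Cauchy--Schwarz
gives
\[
  \E[X^2]=\sum_{l,m=1}^k\big(\E[U_lU_m]\big)^2
  \ge\sum_{l=1}^k\big(\E[U_l^2]\big)^2
  \ge\frac1k\big(\E\|U\|^2\big)^2=\frac1k ,
\]
a contradiction. So $V$ is empty, and the origin is the required point.
\end{proof}

The main theorem of~\cite{CMMS} follows because any two majorities share a
node.

\begin{theorem}\label{thm:main}
Let $n>2t$ and $k=\min\{d,\binom{n}{n-t}-1\}$. The optimal factor $c$ for
$c$-MEB validity is at most
\[
  1+\frac{k-1}{k+1+\sqrt{2(k+1)k}}=\sqrt{\frac{2k}{k+1}}<\sqrt2 .
\]
\end{theorem}

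\begin{proof}
With $w=\sqrt{2(k+1)k}$ we have $(w-k-1)(w+k+1)=(k-1)(k+1)$. The left-hand
side is therefore $1+\frac{w-k-1}{k+1}=\frac{w}{k+1}$, which proves the
equality.

If $t=0$, there is only one candidate, and the server outputs the center of
its ball. If $t\ge1$, then $\binom{n}{n-t}\ge n$, so
$1\le\min\{d,n-1\}\le k\le d$. The $n$ vectors thus lie in an affine subspace
$A$ of dimension $k$. So does every center $c_T$, since otherwise its
projection onto $A$ would be strictly closer to every $v_j$.

As $n>2t$, any two candidates $S,T$ contain a common node $j$, and so
\[
  \|c_S-c_T\|\le\|c_S-v_j\|+\|v_j-c_T\|\le r_S+r_T .
\]
Lemma~\ref{lem:balls}, applied in $A$, gives a point $y$ with
$\|y-c_T\|\le\sqrt{2k/(k+1)}\,r_T$ for all candidates $T$. The server outputs
this point.
\end{proof}

For $t\ge1$, the bound carries over to the MinMax-MEB rule of~\cite{CMMS}, on
every ball that the rule inspects. If one of these balls has radius zero, the
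rule returns its center, which must be our point $y$. Otherwise it minimizes
$\max_T\max\{0,\|y-c_T\|/r_T-1\}$, so it does at least as well as our point.

\section{A smaller factor in high dimensions}\label{sec:better}

Steps~1 and~2 hold in any dimension and for any $\gamma>0$. We now replace
Step~3 with an average over the nodes, which removes the dimension from the
bound.

\begin{theorem}\label{thm:better}
For $n>2t$ and every $d$, the optimal factor $c$ for $c$-MEB validity is at
most $\sqrt{1+t/n}<\sqrt{3/2}$.
\end{theorem}

\begin{proof}
Let $\gamma=\sqrt{1+t/n}$ and $\alpha=\sqrt{t/(n+t)}$, so that
$\alpha^2=1-1/\gamma^2$. Define $F$ from the candidate balls in $\R^d$ and
take a minimizer as the origin. Suppose that the set $V$ of candidates with
$\|c_T\|>\gamma r_T$ is not empty. Then \eqref{eq:balance} holds, and
\eqref{eq:angle} reads $\langle u_S,u_T\rangle>-\frac{n-t}{n+t}$. All
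candidates below range over $V$.

Since $\sum_Tp_T|T|\ge n-t$, some node $j$ has
$s:=\sum_{T\ni j}p_T\ge\frac{n-t}{n}$. Equivalently, $(n-t)(1-s)\le ts$.
By~\eqref{eq:balance},
\[
  z:=\sum_{T\ni j}p_Tu_T=-\sum_{S\not\ni j}p_Su_S .
\]
Taking the inner product of these two expressions gives
\[
  \|z\|^2\le\frac{n-t}{n+t}\,s(1-s)\le\alpha^2s^2 .
\]
On the other hand, for $T\ni j$ we have
$\|v_j-c_T\|\le r_T<\|c_T\|/\gamma$. Squaring yields
\[
  2\langle v_j,c_T\rangle>\|v_j\|^2+\alpha^2\|c_T\|^2
  \ge2\alpha\|v_j\|\,\|c_T\| ,
\]
that is, $\langle v_j,u_T\rangle>\alpha\|v_j\|$. Summing with the weights
$p_T$, we get $\langle v_j,z\rangle>\alpha s\|v_j\|\ge\|z\|\,\|v_j\|$. This
contradicts Cauchy--Schwarz, so $V$ is empty and the origin is a valid
output.
\end{proof}

The three tangent circles considered in~\cite{CMMS} give a lower bound for
$d\ge2$. Take unit balls centered at the vertices of an equilateral triangle
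of side $2$. Place $q\ge2$ inputs at each of the three points of tangency. On
each ball, place one more input diametrically opposite one of its points of
tangency. With $n=3q+3$ and $t=q+2$, each ball is the MEB of $n-t=2q+1$
inputs, and these could be exactly the honest ones. Every point has mean
squared distance at least $4/3$ from the three centers, so $c\ge\sqrt{4/3}$.
This matches Theorem~\ref{thm:main} for $d=2$, and it matches
Theorem~\ref{thm:better} as $q\to\infty$.

\section{Relations between the proofs}\label{sec:relations}

We now compare Section~\ref{sec:main} with the arguments of~\cite{CMMS}
and~\cite{BLMRS}, which reach the same constant.

\smallskip
\noindent\textbf{The proof by tangent spheres.}
The argument of~\cite{CMMS} passes to $k+1$ balls by Helly's theorem, then to
centers in general position, and then to mutually tangent balls. It applies
the Soddy--Gosset theorem and finally reduces to equal radii by monotonicity.
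Our proof makes none of these reductions and uses neither theorem.

\smallskip
\noindent\textbf{The proof by contact points.}
We share with~\cite{BLMRS}, and with the usual proof of Jung's theorem, the
plan of showing that the directions at an extremal point balance and must
therefore include a wide angle. Each part of this plan becomes simpler.

In~\cite{BLMRS} the extremal point minimizes the nonsmooth function
$\max_i\|y-c_i\|/r_i$. To prove balance, one splits the balls into tight and
slack ones, takes a direction from the separation theorem, and finds a step
size that suits both groups. Here, balance is the equation $\nabla F=0$.

The dimension then enters through Carath\'eodory's theorem, after which one
excludes a degenerate case, selects the heaviest term, and selects a partner
for it. Here nothing is selected, and $k$ is just the number of terms in
Cauchy--Schwarz.

Their last step is an inequality that couples two radii, two convex
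coefficients and the dimension. Here the radii occur only before Step~3, and
the weights do not occur in Step~2.

\begin{center}
\begin{tabular}{ll}
\toprule
Proof & Geometric theorems used without proof\\
\midrule
Cambus et al.~\cite{CMMS} & Helly, Soddy--Gosset\\
Bell et al.~\cite{BLMRS} & hyperplane separation, Carath\'eodory\\
Section~\ref{sec:main} & none\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

\noindent\textbf{Summary.}
The relaxation bound of~\cite{CMMS} follows from minimizing a differentiable
penalty and computing two moments of an inner product. The same penalty
shows that a factor below $\sqrt{3/2}$ suffices in every dimension.

\smallskip
\noindent\textbf{Limitations.}
The penalty has one term per candidate, so it does not give a polynomial-time
rule for large $t$. We also do not determine the worst-case factor over all
$d$ and all $n>2t$. By Section~\ref{sec:better}, it lies between $\sqrt{4/3}$
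and $\sqrt{3/2}$.

\end{document}
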